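# Is Shared Noise Enough? Limits of Unbiased Trajectory Coupling for Multi-Fidelity Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity policy gradients correlate a real rollout with a simulated one by giving both the same pre-drawn action noise. The simulated agent could instead watch the real rollout and react to it. We ask how much correlation such feedback can add if both rollouts must keep their correct distributions under all dynamics.

For the scalar loss on which the control variate is tuned, feedback adds nothing to the best shared noise. For a $d$-dimensional gradient and an exact simulator, the largest possible gain is a factor $\Theta(\sqrt d)$. For any simulator it is $O(d)$. These bounds do not depend on the horizon or on the sizes of the finite state and action spaces. They rest on a sequential version of the little Grothendieck inequality.

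Over long ergodic rollouts the gain vanishes, and we find the optimal covariance in closed form. With an accurate simulator, a model-free rule that indexes noise by visits approaches this optimum. Indexing noise by time, as current methods do, can lose a factor exponential in the horizon.

## 1 Introduction

Policy gradient estimates are noisy when real rollouts are scarce. The multi-fidelity policy gradient (MFPG) method of Liu et al. (2026a) pairs each real rollout with a simulated one and uses the latter as a control variate. Correlation $\rho$ between the paired statistics multiplies the variance by $1-\rho^2$, so the pairing mechanism determines the benefit.

Their mechanism draws action noise in advance and uses it in both environments. The real rollout is complete before the simulated one starts, yet only its initial state and its noise are consulted. Liu et al. also try resetting the simulator to recorded real states. This can raise the correlation but may introduce bias, and they leave stronger unbiased couplings open.

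We study a question that comes before the design of such couplings: *is anything lost by restricting the two rollouts to shared noise?* We compare two classes of samplers:

- *Shared-seed* samplers may use any common randomness, in any way.
- *Faithful* samplers may also pass arbitrary information between the rollouts, provided that both trajectory laws remain correct.

The answer has three parts.

1. For scalar statistics the two classes have the same optimum (Theorem 1).
2. For gradients they differ, by a factor controlled by the number of policy parameters alone. With an exact simulator the worst-case factor is of order $\sqrt d$ (Theorem 2, our main result).
3. For fixed ergodic environments the difference disappears as the horizon grows (Theorem 3).

## 2 Related Work

We draw on three lines of work.

**Control variates for policy gradients.** Trajectory-wise and doubly robust estimators remove the variance due to action sampling when accurate value functions are available (Cheng et al., 2020; Huang & Jiang, 2020). MFPG uses coupled rollouts instead. Its extension to PPO re-synchronizes the simulator and accepts possible bias (Liu et al., 2026b). That work also finds that key events occur at different times in the two fidelities. These papers analyze particular constructions, whereas we optimize over all faithful samplers.

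**Common random numbers.** Glasserman & Yao (1992) give guarantees for common random numbers under structural conditions such as monotonicity. Lorberbom et al. (2021) learn reparameterizations of one categorical draw and show that none couples every pair of distributions maximally. Bicausal transport optimizes over couplings that advance in lockstep (Moulos, 2020; Calo et al., 2024). Section 6 shows that lockstep can be very restrictive. The stacks in our Algorithm 1 are a classical device (Diaconis & Fulton, 1991), related to event-keyed noise (Buffalo et al., 2026). Our contribution there is the optimality guarantee.

**Games, signals and Bell inequalities.** We use the sequence form of a game tree (von Stengel, 1996). The constraints in Lemma 1 are those of von Stengel & Forges (2008). In physics they express sequential no-signalling, and shared seeds correspond to time-ordered local models (Gallego et al., 2014). Example 1 adapts the box of Popescu & Rohrlich (1994).

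For a single fair binary decision, Theorem 2(i) follows from the little Grothendieck theorem (see Pisier, 2012). We are not aware of an earlier version for arbitrary depth and prescribed action laws.

Latent variables that reveal nothing about transitions appear in Yang et al. (2023). Lemma 2, which serves only as a tool, iterates the one-step quantile construction of Strack & Yang (2024).

## 3 Preliminaries

**Environments.** The high- and low-fidelity environments share finite sets $S$ and $A$, with $|S|\ge2$, and a horizon $T$. They start from a common state $s_0$, on which we condition throughout. Their kernels $p^h,p^l$ may depend on time. Their rewards are functions of $(s,a,s')$. The policy $\pi=\pi_\theta$, with $\theta\in\mathbb R^d$, is fixed and gives every action positive probability.

**Statistics.** Given discounted returns $G_t$ and a baseline $V$, the REINFORCE loss and gradient are

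$$X=\frac1T\sum_{t<T}(G_t-V(s_t))\log\pi(a_t|s_t),\qquad g=\frac1T\sum_{t<T}(G_t-V(s_t))\psi_t,$$

where $\psi_t=\nabla_\theta\log\pi(a_t|s_t)$. Assuming nonzero variances, put

$$\rho=\frac{|\operatorname{tr}\operatorname{Cov}(g^h,g^l)|}{\sqrt{\operatorname{tr}\operatorname{Cov}(g^h)\,\operatorname{tr}\operatorname{Cov}(g^l)}}.$$

With the best scalar $c$, the total variance of $g^h+c(g^l-\mathbb Eg^l)$ is $1-\rho^2$ times that of $g^h$. The same definition applies to $X$, which is the statistic that Liu et al. use to choose $c$. Theorems 1 and 2 hold for arbitrary scalar and vector functions of the trajectory.

## 4 Faithful and Shared-Seed Samplers

**Faithful samplers.** A *sampler* is a randomized procedure that runs one episode in each environment. It may interleave the episodes in any order and base each action on everything observed so far. As in MFPG, it has no control over transition noise.

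Let $p(\tau)$ be the product of transition probabilities along $\tau$. The sampler's output has law

$$y(\tau,\tau')\,p^h(\tau)\,p^l(\tau'),$$

where $y(\tau,\tau')$ is the probability that it plays the actions of $\tau,\tau'$ when fed their states.

A sampler is *faithful* if, for all time-dependent kernels, each trajectory has the law induced by $\pi$. Equivalently, it leaves every statistic of either trajectory unbiased. It may be tuned to particular kernels, but must remain faithful if those kernels are wrong.

**Flows and plans.** Histories form a tree rooted at $s_0$. A history $v$ ending in a state is a *decision node*, with children $va$. Each $va$ is a *transition node*, with children $vas$ for all $s\in S$. The leaves are the trajectories. A *flow* is a function on nodes satisfying

$$z(v)=\sum_a z(va),\qquad z(vas)=z(va).$$

A flow is determined by its leaf values. A *plan* is a nonnegative flow with $z(s_0)=1$. It represents the history-dependent policy $z(va)/z(v)$. We write $x$ for the plan of $\pi$.

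**Lemma 1.** *A sampler is faithful if and only if $y$ is a flow in each argument and $y(s_0,\cdot)=y(\cdot,s_0)=x$. Every nonnegative $y$ with these properties is realized by a sampler that finishes the real episode first.*

The proof is in Appendix A.

**Shared-seed samplers.** A *shared-seed* sampler draws a seed $i$ with probability $w_i$. It then runs plans $z_i^h$ and $z_i^l$ without communication, where

$$\sum_iw_iz_i^h=\sum_iw_iz_i^l=x.$$

Such a sampler is faithful. Finitely many seed values suffice by Carathéodory's theorem. Let $\rho_{\rm seed}\le\rho_*$ denote the largest values of $\rho$ over shared-seed and faithful samplers, respectively.

For each environment define

$$f_\tau=p(\tau)\,(g(\tau)-\mathbb Eg),\qquad f(z)=\sum_\tau z(\tau)f_\tau,\qquad \beta=\sup\sum_iw_i|f(z_i)|^2.$$

The supremum is over decompositions $x=\sum_iw_iz_i$ into plans. Thus $\beta$ is the largest amount of gradient variance that a seed can explain.

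**Time indexing and visit indexing.** A sampler is *lockstep* if its episodes can be generated together so that, given both histories at time $t$, each action has the law prescribed by $\pi$. The MFPG sampler is lockstep for every choice of reparameterization.

Algorithm 1 instead indexes noise by the *context* $c_t=(s_{t-k},a_{t-k},\dots,s_t)$. For $t<k$, the context is the whole history.

> **Algorithm 1: Visit-indexed sampling of order $k$.**
> 1. For each context $c$, with last state $s$, let $\omega_{c,1},\omega_{c,2},\dots$ be independent draws from $\pi(\cdot|s)$, generated when first needed.
> 2. In each environment, play $\omega_{c,n}$ at that rollout's $n$-th visit to $c$.

A rollout never reads the same entry twice, so this is a shared-seed sampler. It needs no model of either environment.

## 5 Theoretical Analysis of Shared-Seed Sampling

We begin with the scalar loss. Attach a probability law to every node by backward recursion:

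- A leaf carries the point mass at $X(\tau)-\mathbb EX$.
- A decision node mixes its children's laws with weights $\pi$.
- A transition node averages its children's quantile functions with weights $p$.

Let $q$ be the quantile function at the root.

**Theorem 1 (Scalar statistics).** *For any two environments, the maximum of $\operatorname{Cov}(X^h,X^l)$ over faithful samplers is $\int_0^1q^h(u)q^l(u)\,du$. A shared-seed sampler attains it. Applying this also to $-X^l$ gives $\rho_*=\rho_{\rm seed}$.*

The proof is in Appendix B. The correlation of the losses does not determine that of the gradients, and for gradients the answer changes. Call the simulator *exact* if $p^l=p^h$ and the function $g^l$ is a nonzero multiple of $g^h$. This allows negated rewards and baseline.

**Theorem 2 (Gradients).** *The following hold for all $S$, $A$, $T$ and $\pi$.*

*(i) For any two environments, every faithful sampler satisfies the Frobenius-norm bound*

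$$\|\operatorname{Cov}(g^h,g^l)\|_F\le26\sqrt{\beta^h\beta^l}.$$

*(ii) If the simulator is exact, then $\rho_*\le\min\{26\sqrt d\,\rho_{\rm seed},\ \sqrt{\rho_{\rm seed}}\}$.*

*(iii) For any simulator, $\rho_*\le91\,d\,\rho_{\rm seed}$.*

*Moreover, for every $d$ there is an instance with an exact simulator in which $\rho_*\ge1/\sqrt{3d}$ and $\rho_{\rm seed}\le1/d$.*

**Proof Sketch.** We first treat functionals that are bounded over all plans, using an induction that loses nothing with depth. In general $f$ can be very large on rarely used plans. A greedy decomposition of $\pi$ gives subtrees that omit probability at most $2^{-j}$ and on which $|f|\le R_j$, with $\sum_j2^{-j}R_j^2\le2\beta$. We reroute both rollouts into these subtrees and telescope over $j$. Appendix C gives the full proof, and Example 1 gives the instance.

The instance attains both bounds in (ii) up to constants. It also shows that (i) fails for every Schatten norm of exponent $r<2$, because $|\operatorname{tr}C|\le d^{1-1/r}\|C\|_{S_r}$.

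We next fix the environments and let the horizon grow.

**Assumption 1 (Ergodicity).** The discount factor satisfies $\gamma<1$. Both kernels are time-homogeneous, and both state chains under $\pi$ are irreducible and aperiodic.

Let $v_t$ be the history ending in $s_t$. The contribution of the $t$-th action to the gradient is

$$D_t=\mathbb E[Tg\mid v_t,a_t]-\mathbb E[Tg\mid v_t].$$

Appendix D shows that $\Sigma=\lim_TT^{-1}\sum_t\mathbb E[D_tD_t^\top]$ exists. It also defines a truncation $\bar D_k(c,a)$ of $D_t$ to contexts of order $k$. Let $\mu_k$ be the stationary law of the context.

**Theorem 3 (Long rollouts).** *Under Assumption 1, the maxima of $T\operatorname{tr}\operatorname{Cov}(g^h,g^l)$ over faithful samplers and over shared-seed samplers both converge to*

$$\operatorname{tr}\Big[\big((\Sigma^h)^{1/2}\,\Sigma^l\,(\Sigma^h)^{1/2}\big)^{1/2}\Big].$$

*Algorithm 1 asymptotically falls short of this value by at most*

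$$C\Big(\gamma^{2k+2}+\|\mu_k^h-\mu_k^l\|_1+\max_{c,a}|\bar D_k^h-\bar D_k^l|^2\Big),$$

*where $C$ does not depend on $k$.*

For identical environments only the first error term remains. Algorithm 1 is then nearly optimal for all rewards at once. In this case $T\beta\to\operatorname{tr}\Sigma$, so a seed asymptotically explains as much variance as the ideal trajectory-wise control variate $T^{-1}\sum_tD_t$.

## 6 Examples

The two environments are identical in all three examples.

**Example 1: Feedback gains a factor of order $\sqrt d$.** Take $T=2$ and $s_0=0\in\mathbb R^d$. Each transition draws a uniform point of $\{\pm d^{-1/2}\}^d$. Actions are pairs $(b,e)\in\{\pm1\}^2$, the reward is $e$, and $\pi_\theta(b,e|s)\propto\exp(b\langle\theta,s\rangle)$. At $\theta=0$ the value function is $V=0$, and $g=\frac12b_1e_1s_1$.

For every plan $z$ and unit vector $u$,

$$\langle u,f(z)\rangle\le\tfrac12\mathbb E|\langle u,s_1\rangle|\le\frac1{2\sqrt d}.$$

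Since $\operatorname{tr}\operatorname{Cov}(g)=1/4$, we get $\rho_{\rm seed}\le1/d$.

Now let the simulator copy the real actions, except that it flips $b_1$ when $\langle s_1^h,s_1^l\rangle<0$. Its actions remain uniform under any dynamics, so this sampler is faithful. It achieves $\rho=\mathbb E|\langle s_1^h,s_1^l\rangle|$. The inner product has second moment $1/d$ and fourth moment at most $3/d^2$. Hölder's inequality gives $\rho\ge1/\sqrt{3d}$.

**Example 2: Time indexing loses an exponential factor.** After one idle step, an episode has $n\ge2$ rounds of two steps each. On entering a round, the environment tosses a fair coin to decide which of its steps is *live*. Actions are bits. At a live step, action 1 has probability $(1+e^{-\theta})^{-1}$, and at other steps actions are uniform.

The only reward is a final indicator $I$ that all live actions were 1. The state records the time, the current coin and success so far. With $\theta=0$, $\gamma=1$ and $V=0$, both $X$ and $g$ are nonzero multiples of $I$. Sharing the $i$-th live action for each $i$ gives $\rho=1$.

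Under a lockstep sampler, condition on the past before a round. If the two coins agree, both rollouts pass the round with probability at most $1/2$. If they differ, the probability is $1/4$. Hence $0\le\mathbb E[I^hI^l]\le(3/8)^n$, while $\mathbb EI=2^{-n}$. It follows that $\rho\le(3/4)^n$.

**Example 3: The loss persists over long rollouts.** Let next states be uniform, let $\gamma=0$, and use a tabular softmax policy. Then $D_t$ depends only on $(s_t,a_t)$ and is supported on the parameters of $s_t$.

Under a lockstep sampler, increments at different times are uncorrelated, and $s_t^h,s_t^l$ are independent for $t\ge1$. Equation (8) below therefore gives

$$T\,|\operatorname{tr}\operatorname{Cov}(g^h,g^l)|\le\operatorname{tr}\Sigma/|S|+o(1).$$

Algorithm 1 with $k=0$ attains $\operatorname{tr}\Sigma$ in the limit.

## 7 Conclusions

The MFPG sampler imposes two restrictions: the rollouts share only noise, and the noise is matched by time. The first costs nothing for scalar statistics and asymptotically nothing for long ergodic rollouts. Otherwise its cost is bounded in terms of $d$ alone. The second can cost an exponential factor even when $d=1$.

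**Limitations & future work.** For inexact simulators we place the worst-case ratio between orders $\sqrt d$ and $d$, and we do not determine it. Our proofs cover finite spaces, although the constants in Theorem 2 do not depend on their size. The optimal seeds use the true kernels and the whole history tree. Algorithm 1 avoids both, but it needs contexts to recur, and we have not tested it empirically. Samplers that control simulator noise, or that are faithful only for a restricted family of dynamics, fall outside our bounds.

## References

- Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48.
- Bhatia, R., & Davis, C. (2000). A better bound on the variance. *Amer. Math. Monthly* 107.
- Buffalo, V., Pearson, C. A. B., & Klein, D. (2026). Realizing common random numbers: Event-keyed hashing for causally valid stochastic models. arXiv:2603.11084.
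- Calo, S., Jonsson, A., Neu, G., Schwartz, L., & Segovia-Aguas, J. (2024). Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056.
- Cheng, C.-A., Yan, X., & Boots, B. (2020). Trajectory-wise control variates for variance reduction in policy gradient methods. *CoRL*.
- Diaconis, P., & Fulton, W. (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Pol. Torino* 49.
- Gallego, R., Würflinger, L. E., Chaves, R., Acín, A., & Navascués, M. (2014). Nonlocality in sequential correlation scenarios. *New J. Phys.* 16.
- Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* 147.
- Glasserman, P., & Yao, D. D. (1992). Some guidelines and guarantees for common random numbers. *Management Sci.* 38.
- Huang, J., & Jiang, N. (2020). From importance sampling to doubly robust policy gradient. *ICML*.
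- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
- Liu, X., Neary, C., Gupta, K., Suttle, W. A., Ellis, C., Topcu, U., & Fridovich-Keil, D. (2026a). A multi-fidelity control variate approach for policy gradient estimation. *TMLR*. arXiv:2503.05696.
- Liu, X., Zhao, R., Chaudhuri, A., Neary, C., Topcu, U., & Fridovich-Keil, D. (2026b). Multi-fidelity policy gradients stabilize data-scarce reinforcement learning. arXiv:2610.02505.
- Lorberbom, G., Johnson, D. D., Maddison, C. J., Tarlow, D., & Hazan, T. (2021). Learning generalized Gumbel-max causal mechanisms. *NeurIPS*.
- Moulos, V. (2020). Bicausal optimal transport for Markov chains via dynamic programming. arXiv:2010.06831.
- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49.
- Popescu, S., & Rohrlich, D. (1994). Quantum nonlocality as an axiom. *Found. Phys.* 24.
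- Strack, P., & Yang, K. H. (2024). Privacy-preserving signals. *Econometrica* 92.
- von Stengel, B. (1996). Efficient computation of behavior strategies. *Games Econ. Behav.* 14.
- von Stengel, B., & Forges, F. (2008). Extensive-form correlated equilibrium: Definition and computational complexity. *Math. Oper. Res.* 33.
- Yang, M., Schuurmans, D., Abbeel, P., & Nachum, O. (2023). Dichotomy of control: Separating what you can control from what you cannot. *ICLR*.

## Appendix A: Proof of Lemma 1

A flow $m$ satisfies $\sum_\tau m(\tau)p(\tau)=m(s_0)$ for every kernel $p$. We show conversely that a leaf function whose sum does not depend on $p$ is a flow.

First, fix a time $t$ and a state $s$. The functions $p\mapsto p(v)$, over histories $v$ ending in $s$ at time $t$, are linearly independent. This is clear for $t=0$. For $t>0$, set $p_{t-1}(s|s^-,a^-)$ to one for a chosen pair $(s^-,a^-)$ and to zero for all other pairs. This is possible because $|S|\ge2$. It isolates the histories ending in $s^-a^-s$ and reduces the claim to time $t-1$.

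Now change $p_{T-1}(\cdot|s,a)$ from $\delta_{s'}$ to $\delta_{s''}$. Since the sum is constant,

$$\sum_vp(v)\,[m(vas')-m(vas'')]=0,$$

where $v$ ranges over histories ending in $s$ at time $T-1$. By linear independence, $m(vas')$ does not depend on $s'$. Summing over $a$ gives a function with the same property at horizon $T-1$. By induction, $m$ is a flow.

Faithfulness says that $\sum_\tau y(\tau,\tau')p(\tau)=x(\tau')$ for all $p$ and $\tau'$, and symmetrically. This proves the equivalence. To realize a given $y$, sample $\tau$ under $\pi$ and then run the plan $y(\tau,\cdot)/x(\tau)$ in the simulator. ∎

## Appendix B: Proof of Theorem 1

Center both statistics, and define $f$ using $X$ in place of $g$. For laws with equal means, the convex order $\eta\le_{\rm cx}\eta'$ is equivalent to $\int_u^1q_\eta\le\int_u^1q_{\eta'}$ for all $u$.

Write $\langle\eta,\eta'\rangle=\int_0^1q_\eta q_{\eta'}$. This is the largest expected product over couplings of the two laws. It is monotone in convex order, since a nondecreasing step function is a constant plus a nonnegative combination of indicators $1_{(u,1)}$.

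For a plan $z$, let $\eta[z]$ be the root law in the recursion of Section 5, with the action probabilities of $z$ in place of $\pi$. The *value law* of a decomposition $z=\sum_iw_iz_i$ is $\sum_iw_i\delta_{f(z_i)}$.

**Lemma 2.** *Some decomposition of $z$ has value law $\eta[z]$. Every decomposition has value law $\le_{\rm cx}\eta[z]$.*

*Proof.* We use induction on subtrees. For existence, at a decision node let the seed choose the action and then the child's seed. At a transition node, couple the children's seeds so that their values are comonotone.

For the bound, refine the decomposition into deterministic plans. By Jensen's inequality this raises the value law in convex order.

At a decision node, condition on the first action. This gives a decomposition of the continuation plan, and mixtures preserve convex order.

At a transition node, the value is a $p$-weighted sum of the children's values. The integral $\int_u^1q$ is the largest expectation of the variable over an event of probability $1-u$. It is therefore subadditive, which gives the bound. ∎

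Concatenating decompositions shows that

$$\sum_iw_i\,\eta[z_i]\le_{\rm cx}\eta\Big[\sum_iw_iz_i\Big].\tag{1}$$

Fix a faithful $y$. For each node $v$ of the real tree, $z_v=y(v,\cdot)/x(v)$ is a plan. Let $\eta_v^h$ be the law attached to $v$. Set $B_\tau=X^h(\tau)f^l(z_\tau)$, and extend $B$ backward by averaging under $\pi$ and $p^h$. Then $B_{s_0}=\operatorname{Cov}(X^h,X^l)$. We claim that

$$B_v\le\langle\eta_v^h,\eta^l[z_v]\rangle.$$

At a leaf this is an equality. At a transition node all children have the same plan $z_v$, and the right side is linear in the real quantile function.

At a decision node we have $z_v=\sum_a\pi(a|s)z_{va}$. Mixing the children's optimal couplings and then using (1) gives

$$\sum_a\pi(a|s)\langle\eta_{va}^h,\eta^l[z_{va}]\rangle\le\Big\langle\eta_v^h,\sum_a\pi(a|s)\,\eta^l[z_{va}]\Big\rangle\le\langle\eta_v^h,\eta^l[z_v]\rangle.$$

At the root $z_{s_0}=x$, which proves the upper bound. To attain it, take the decomposition of Lemma 2 in each environment and couple the two seeds comonotonically. ∎

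## Appendix C: Proof of Theorem 2

A *scenario* $\mathcal E$ selects one child at every transition node. We identify it with the set of leaves it allows. For any flow $M$ and any node $v$ consistent with $\mathcal E$, the value $M(v)$ is the sum of $M(\tau)$ over the leaves of $\mathcal E$ below $v$.

For an $\mathbb R^d$-valued flow put

$$\|M\|=\max_{\mathcal E}\sum_{\tau\in\mathcal E}|M(\tau)|,\qquad f(M)=\sum_\tau f_\tau M(\tau)^\top.$$

Let $c_0=1/\mathbb E|N(0,1)|<1.254$.

### C.1 The bounded case

**Lemma 3.** *Let $\mathcal T$ be the support of a plan. Let $f$ be any linear map from flows to $\mathbb R^d$ with $|f(z)|\le R$ for all plans supported in $\mathcal T$. Then every vector flow $M$ supported in $\mathcal T$ satisfies*

$$\|f(M)\|_F\le c_0R\,\|M\|.$$

*Proof.* Normalize so that $\|M\|=1$.

*Step 1: A dominating plan.* Define

$$n(\tau)=|M(\tau)|,\qquad n(va)=\max_sn(vas),\qquad n(v)=\sum_an(va).$$

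Then $n(s_0)=1$ and $n\ge|M|$ at every node. Let $z$ be the plan with action probabilities $\zeta_a=n(va)/n(v)$. Where $n(v)=0$, let it choose an action that stays in $\mathcal T$.

Induction from the root shows that $z$ is supported in $\mathcal T$ and that $z\ge n$. From now on we work on the support of $z$. The ratio $\xi=M/z$ satisfies

$$|\xi_v|\le1,\qquad \xi_v=\sum_a\zeta_a\xi_{va},\qquad \xi_{vas}=\xi_{va}.$$

*Step 2: A recursive bound.* Given leaf labels $\phi_\tau$ in a Euclidean space, set $m_\tau=\phi_\tau$ and $\kappa_\tau=0$. At a transition node, let $m$ and $\kappa$ be the sums over the children. At a decision node, let

$$m_v=\sum_a\zeta_am_{va},\qquad \kappa_v^2=\sum_a\zeta_a\big(|m_{va}-m_v|^2+\kappa_{va}^2\big).$$

We claim that

$$\frac1{z(v)}\sum_{\tau\text{ below }v}\langle\phi_\tau,M(\tau)\rangle\le\langle m_v,\xi_v\rangle+\kappa_v\sqrt{1-|\xi_v|^2}.\tag{2}$$

This is an equality at leaves, and both sides add at transition nodes. At a decision node, the $\zeta$-average of the children's bounds equals

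$$\langle m_v,\xi_v\rangle+\sum_a\zeta_a\Big(\langle m_{va}-m_v,\xi_{va}-\xi_v\rangle+\kappa_{va}\sqrt{1-|\xi_{va}|^2}\Big).$$

Cauchy–Schwarz now gives (2), because

$$\sum_a\zeta_a\big(|\xi_{va}-\xi_v|^2+1-|\xi_{va}|^2\big)=1-|\xi_v|^2.$$

One more application of Cauchy–Schwarz at the root yields

$$\sum_\tau\langle\phi_\tau,M(\tau)\rangle\le K(\phi):=\big(|m_{s_0}|^2+\kappa_{s_0}^2\big)^{1/2}.\tag{3}$$

*Step 3: Reduction to scalar labels.* Let $u$ be a standard Gaussian vector, so that $|m|=c_0\mathbb E|\langle u,m\rangle|$ for every vector $m$. By induction,

$$\kappa_v(\phi)\le c_0\,\mathbb E\,\kappa_v(\langle u,\phi\rangle).$$

Indeed, the transition step is additive. The decision step takes a weighted Euclidean norm of nonnegative entries. This norm is monotone and convex, so Jensen's inequality applies. The same reasoning at the root gives

$$K(\phi)\le c_0\,\mathbb E\,K(\langle u,\phi\rangle).\tag{4}$$

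*Step 4: Scalar labels.* Define $\overline m_v$ and $\underline m_v$ in the same way as $m_v$, but take the maximum and minimum at decision nodes. We claim the following tree version of the Bhatia–Davis (2000) inequality:

$$\kappa_v^2\le(\overline m_v-m_v)(m_v-\underline m_v).$$

At transition nodes it follows from Cauchy–Schwarz. At decision nodes,

$$\kappa_v^2\le\sum_a\zeta_a\big[(m_{va}-m_v)^2+(\overline m_v-m_{va})(m_{va}-\underline m_v)\big]=(\overline m_v-m_v)(m_v-\underline m_v).$$

Consequently, if every plan in $\mathcal T$ has value in $[-b,b]$, then $K\le b$.

*Step 5: Conclusion.* For a matrix $H$, take $\phi_\tau=H^\top f_\tau$. The scalar labels $\langle Hu,f_\tau\rangle$ satisfy Step 4 with $b=R|Hu|$. By (3) and (4),

$$\operatorname{tr}\big(H^\top f(M)\big)\le c_0R\,\mathbb E|Hu|\le c_0R\,\|H\|_F.$$

Taking $H=f(M)$ proves the lemma. ∎

### C.2 Rerouting into a subtree

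**Lemma 4.** *Let $r$ be a flow with $0\le r\le x$ and $r(s_0)\ge1-\epsilon>0$. Let $\mathcal T$ be its support. There is a linear map $\Pi$ from flows to flows supported in $\mathcal T$ that sends plans to plans. Applied coordinatewise, it satisfies*

$$|M|\le b\,x\quad\Longrightarrow\quad\|M-\Pi M\|\le2b\epsilon.$$

*Proof.* Call $va$ an *exit* if $v\in\mathcal T$ and $va\notin\mathcal T$. Every leaf outside $\mathcal T$ lies below exactly one exit. For each decision node $v\in\mathcal T$, let $e_v$ equal $r/r(v)$ on the leaves below $v$ and zero on other leaves. Define, on leaves,

$$\Pi M=M1_{\mathcal T}+\sum_{\text{exits }va}M(va)\,e_v.$$

Then $M-\Pi M$ is the sum over exits of $M1_{\text{below }va}-M(va)e_v$. Each summand is a flow on the subtree at $v$ with value zero at $v$. It therefore extends by zero to a flow on the whole tree. Hence $\Pi M$ is a flow with the same root value as $M$. The map $\Pi$ also preserves nonnegativity, so it sends plans to plans.

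In a scenario $\mathcal E$, an exit consistent with $\mathcal E$ contributes at most twice the sum of $|M|$ over the leaves of $\mathcal E$ below it. Other exits contribute nothing. Thus

$$\sum_{\tau\in\mathcal E}|(M-\Pi M)(\tau)|\le2b\sum_{\tau\in\mathcal E\setminus\mathcal T}x(\tau)\le2b\sum_{\tau\in\mathcal E}(x-r)(\tau)\le2b\epsilon.\qquad∎$$

### C.3 Proof of (i)

In each environment, decompose $x$ greedily, starting from the residual $r=x$. At step $i$, choose a plan $z_i$ that maximizes $|f(z)|$ among plans supported in the support of $r$. Subtract $w_iz_i$ from $r$, with $w_i$ as large as nonnegativity allows.

Each step removes a leaf from the support. The process therefore ends with $x=\sum_iw_iz_i$, and the numbers $|f(z_i)|$ are nonincreasing.

Put $W_i=w_1+\dots+w_i$. For $j\ge1$, let $i$ satisfy $W_{i-1}\le2^{-j}<W_i$. Set $R_j=|f(z_i)|$. Let $\mathcal T_j$ and $\Pi_j$ come from Lemma 4, applied to the residual just before step $i$ with $\epsilon=2^{-j}$. Also set $R_0=0$ and $\Pi_0=0$.

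The trees $\mathcal T_j$ increase with $j$, and $\Pi_j$ is the identity for large $j$. Every plan supported in $\mathcal T_j$ has $|f|\le R_j$. The step function equal to $|f(z_i)|$ on $[W_{i-1},W_i)$ is at least $R_j$ on $[2^{-j-1},2^{-j}]$. Hence

$$\sum_{j\ge1}2^{-j}R_j^2\le2\sum_iw_i|f(z_i)|^2\le2\beta.\tag{5}$$

If $|M|\le bx$, then $\|M\|\le b$. Together with Lemma 4, this gives for all $j\ge1$

$$\|(\Pi_j-\Pi_{j-1})M\|\le6b\,2^{-j}.\tag{6}$$

Write $F_j=f\circ\Pi_j$. For linear maps $F,F'$ on flows, let $y(F,F')$ be the matrix obtained by applying them to the two arguments of $y$. This is well defined by Lemma 1. We telescope as in the paraproduct decomposition of harmonic analysis:

$$\operatorname{Cov}(g^h,g^l)=y(f^h,f^l)=\sum_{j\ge1}\Big[y(F_j^h-F_{j-1}^h,\,F_j^l)+y(F_{j-1}^h,\,F_j^l-F_{j-1}^l)\Big].\tag{7}$$

Consider the vector flow $M(v)=F_j^l(y(v,\cdot))$. Since $y(v,\cdot)/x(v)$ is a plan, $|M|\le R_j^l\,x$. The first term in the bracket equals $f^h\big((\Pi_j^h-\Pi_{j-1}^h)M\big)$, and its argument is supported in $\mathcal T_j^h$.

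By Lemma 3 and (6), this term has Frobenius norm at most $6c_02^{-j}R_j^hR_j^l$. By symmetry, the second term has norm at most $6c_02^{-j}R_{j-1}^hR_j^l$. Cauchy–Schwarz and (5) give

$$\|\operatorname{Cov}(g^h,g^l)\|_F\le6c_0(2+\sqrt2)\sqrt{\beta^h\beta^l}\le26\sqrt{\beta^h\beta^l}.\qquad∎$$

### C.4 Proof of (ii)

Rescale so that $f^l=f^h=f$. A shared seed gives trace covariance $\sum_iw_i\langle f(z_i^h),f(z_i^l)\rangle$. Its absolute value is at most $\beta$ by Cauchy–Schwarz, and taking $z_i^l=z_i^h$ gives supremum $\beta$. Hence $\rho_{\rm seed}=\beta/\operatorname{tr}\operatorname{Cov}(g)$. The first bound follows from (i) and $|\operatorname{tr}C|\le\sqrt d\,\|C\|_F$.

For the second bound, note that $x=\sum_{\tau'}p^l(\tau')\,y(\cdot,\tau')$ decomposes $x$ into the plans $y(\cdot,\tau')/x(\tau')$. Therefore $\operatorname{tr}\operatorname{Cov}(\mathbb E[g^h|\tau^l])\le\beta$. Cauchy–Schwarz gives

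$$|\operatorname{tr}\operatorname{Cov}(g^h,g^l)|^2\le\beta\operatorname{tr}\operatorname{Cov}(g).\qquad∎$$

### C.5 Proof of (iii)

Let $L$ be the largest absolute trace covariance achieved by a shared seed. Run the greedy procedure in both trees together. At step $i$, choose plans supported in the two residuals that maximize $|b_i|$, where $b_i=\langle f^h(z_i^h),f^l(z_i^l)\rangle$. Subtract the largest feasible common weight $w_i$.

Define $\mathcal T_j$ and $\Pi_j$ on each side as before, and let $\Lambda_j$ be the corresponding $|b_i|$. As in (5),

$$\sum_j2^{-j}\Lambda_j\le2\sum_iw_i|b_i|.$$

We first show that $\sum_iw_i|b_i|\le3L$. Let $I=\{i:b_i\ge0\}$ have total weight $W$. The claim is immediate if $W\in\{0,1\}$. Otherwise put

$$\alpha=\Big\langle\sum_{i\in I}w_if^h(z_i^h),\ \sum_{i\in I}w_if^l(z_i^l)\Big\rangle.$$

Since $f^h(x)=f^l(x)=0$, we can compute two coarser seeds:

- The seed that reveals only whether $i\in I$ has trace covariance $\alpha/(W(1-W))$.
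- The seed that reveals $i$ on $I$ and merges the other values has trace covariance $\sum_{i\in I}w_ib_i+\alpha/(1-W)$.

Both are at most $L$ in absolute value, so $\sum_{i\in I}w_i|b_i|\le(1+W)L$. The same argument bounds the sum over the complement by $(2-W)L$, which proves the claim.

Now fix $j$. On flows supported in $\mathcal T_j^h$ and $\mathcal T_j^l$, the bilinear form $\langle f^h,f^l\rangle$ has some rank $m\le d$. It is bounded by $\Lambda_j$ on pairs of plans. After quotienting by its left kernel, the symmetric convex hull of the real plans is a convex body of dimension $m$.

By John's theorem (1948), there are coordinates in which this body lies between the Euclidean balls of radii $m^{-1/2}$ and $1$. The form can therefore be written as $\langle\tilde f^h,\tilde f^l\rangle$, with $|\tilde f^h|\le1$ and $|\tilde f^l|\le\sqrt d\,\Lambda_j$ on plans in these subtrees.

Replacing $f$ by $\tilde f$ leaves the trace of the $j$-th bracket in (7) unchanged. The argument of C.3 bounds the new bracket's Frobenius norm by $12c_02^{-j}\sqrt d\,\Lambda_j$. Hence

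$$|\operatorname{tr}\operatorname{Cov}(g^h,g^l)|\le12c_0\,d\sum_j2^{-j}\Lambda_j\le72c_0\,dL\le91\,dL.\qquad∎$$

## Appendix D: Proof of Theorem 3

**Action increments.** Put $e_t=\sum_{i<t}\gamma^{t-i}\psi_i$. Up to a term determined by $v_t$, the quantity $Tg$ equals

$$e_tG_t+\sum_{i\ge t}(G_i-V(s_i))\psi_i.$$

By the Markov property,

$$D_t=e_t\,\mathsf A_{T-t}(s_t,a_t)+\mathsf B_{T-t}(s_t,a_t).$$

Here $\mathsf A_n$ is the advantage function with $n$ steps left, and $\mathsf B_n$ is the advantage function of the remaining sum. This formula defines $D_t$ on every history, with mean zero under $\pi$.

The functions $\mathsf A_n$ converge to a limit $\mathsf A$, since $\gamma<1$. The summand of $\mathsf B_n$ lying $i$ steps ahead converges as $n\to\infty$. By ergodicity it is geometrically small in $i$, uniformly in $n$. Hence $\mathsf B_n$ converges to a limit $\mathsf B$, and the $D_t$ are uniformly bounded. Define

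$$\bar D_k(c_t,a_t)=\mathsf A(s_t,a_t)\sum_{i=1}^k\gamma^i\psi_{t-i}+\mathsf B(s_t,a_t).$$

For $t\ge k$, this differs from $D_t$ by at most $C\gamma^{k+1}+\delta_{T-t}$, where $\delta_n\to0$.

Let $\Gamma_t=T^{-1}\operatorname{Cov}(D_t|v_t)$. Apply the ergodic theorem to the contexts and then let $k\to\infty$. This shows that the bounded sums $\sum_{t<T}\Gamma_t$ converge in probability to a deterministic matrix, which is $\Sigma$.

**Upper bound.** Put $Y=T^{-1/2}\sum_tD_t$. The difference $\sqrt T(g-\mathbb Eg)-Y$ is a sum of transition increments, so it has mean zero under every plan. By Lemma 1, each rollout follows a plan conditionally on the other. Applying this on both sides, every faithful sampler satisfies

$$T\operatorname{tr}\operatorname{Cov}(g^h,g^l)=\mathbb E\langle Y^h,Y^l\rangle.\tag{8}$$

For centered vectors with covariances $P$ and $Q$, the expected inner product is at most $\operatorname{tr}[(P^{1/2}QP^{1/2})^{1/2}]$. Some coupling of Gaussian vectors attains this value (Gelbrich, 1990). Since $\operatorname{Cov}(Y)\to\Sigma$, the upper bound follows.

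**A seed that predicts $Y$.** Fix $\epsilon>0$ and put $\Sigma'=\Sigma+\epsilon I$. Let $\sigma$ be the first $t$ with $\sum_{i\le t}\Gamma_i\not\preceq\Sigma'$, or $T$ if there is none. The event $\{t<\sigma\}$ is determined by $v_t$. With an independent standard Gaussian vector $N$, set

$$\tilde Y=T^{-1/2}\sum_{t<\sigma}D_t+\Big(\Sigma'-\sum_{t<\sigma}\Gamma_t\Big)^{1/2}N.$$

Both $Y$ and $\tilde Y$ have bounded fourth moments. Under the true kernel, $\Pr(\sigma<T)\to0$ and $\mathbb E|\tilde Y-Y|^2\to\epsilon d$.

Now keep these functions of the history fixed, and run $\pi$ in an arbitrary scenario. For $u\in\mathbb R^d$, consider

$$\chi_n=\exp\Big(\frac{\mathrm i}{\sqrt T}\sum_{t<n\wedge\sigma}\langle u,D_t\rangle-\frac12u^\top\Big(\Sigma'-\sum_{t<n\wedge\sigma}\Gamma_t\Big)u\Big).$$

We have $|\chi_n|\le1$. Taylor expansion gives $\mathbb E[\chi_{n+1}|v_n]=\chi_n(1+O(T^{-3/2}))$. Therefore

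$$\mathbb Ee^{\mathrm i\langle u,\tilde Y\rangle}=\mathbb E\chi_T=e^{-u^\top\Sigma'u/2}+O(T^{-1/2}),$$

uniformly in the scenario. So $\tilde Y$ converges in law to $N(0,\Sigma')$ along every sequence of scenarios.

Choose finitely many disjoint cubes $Q_j$, $j\ge1$, with diameters at most $\epsilon$ and total $N(0,\Sigma')$-mass at least $1-\epsilon$. Define

$$n_j(\tau)=x(\tau)\Pr(\tilde Y\in Q_j\mid\tau),\qquad n_j(va)=\min_sn_j(vas),\qquad n_j(v)=\sum_an_j(va).$$

Then $n_j(s_0)$ is the smallest probability of $\{\tilde Y\in Q_j\}$ over scenarios. It therefore tends to the Gaussian mass of $Q_j$.

Start with mass $n_j(s_0)$ at the root and split it in proportion to $n_j(va)$ at each decision node. This gives a nonnegative flow $r_j\le n_j$. Together with the nonnegative flow $r_0=x-\sum_{j\ge1}r_j$, these flows decompose $x$. They define a seed $J$ with $\Pr(J=j)=r_j(s_0)$ and $\Pr(J=0)\le\epsilon+o(1)$.

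Since $\Pr(J=j|\tau)\le\Pr(\tilde Y\in Q_j|\tau)$, we can couple $J$ and $\tilde Y$ given $\tau$ so that $\tilde Y\in Q_J$ whenever $J\ne0$. Let $Z$ be the center of $Q_J$, with $Z=0$ if $J=0$. Under the true kernel,

$$\mathbb E|\tilde Y-Z|^2\le\epsilon^2+C\sqrt{\epsilon+o(1)}.$$

Let $\epsilon\to0$ sufficiently slowly with $T$. Then $\mathbb E|Y-Z|^2\to0$, and the law of $Z$ tends to $N(0,\Sigma)$ in the 2-Wasserstein distance. Make this construction in both environments, and couple $J^h,J^l$ to maximize $\mathbb E\langle Z^h,Z^l\rangle$. By (8), the shared seed $(J^h,J^l)$ attains the upper bound in the limit.

**Algorithm 1.** Martingale increments are orthogonal. Replacing $D_t$ by $\bar D_k$ therefore changes $Y$ by at most $C\gamma^{k+1}+o(1)$ in $L^2$. The resulting sum is

$$T^{-1/2}\sum_c\sum_{n\le N_c}\bar D_k(c,\omega_{c,n}),$$

where $N_c$ counts the visits to $c$. By ergodicity, $N_c/T\to\mu_k(c)$ in probability.

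As in Anscombe (1952), replacing $N_c$ by $\lfloor\mu_k(c)T\rfloor$ costs $o(1)$ in $L^2$. On the event $|N_c-\mu_k(c)T|\le\delta T$, Doob's inequality bounds the mean squared error by $O(\delta)+o(1)$. The complementary event has vanishing probability and is handled by the $L^4$ maximal inequality.

After this replacement, both sides are sums over deterministic index sets of centered functions of the same independent entries. Hence

$$\limsup_T\mathbb E|Y^h-Y^l|^2\le C\Big(\gamma^{2k+2}+\|\mu_k^h-\mu_k^l\|_1+\max_{c,a}|\bar D_k^h-\bar D_k^l|^2\Big).$$

The optimal limit is at most $\frac12(\operatorname{tr}\Sigma^h+\operatorname{tr}\Sigma^l)$. By (8), Algorithm 1 achieves

$$\tfrac12(\operatorname{tr}\Sigma^h+\operatorname{tr}\Sigma^l)-\tfrac12\mathbb E|Y^h-Y^l|^2+o(1),$$

which proves the stated bound. ∎
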